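# A Short Proof of Optimal Pruning for Monotonic Affine Tree Functionals

Claude

*Autonomous unpublished manuscript*

***Abstract* — Chou, Lookabaugh, and Gray showed that the pruning algorithm of Breiman, Friedman, Olshen, and Stone traces the lower boundary of the convex hull of the (rate, distortion) pairs of all pruned subtrees of a finite tree, provided that rate and distortion are affine tree functionals, the first nondecreasing and the second nonincreasing. In particular, the vertices of this boundary are attained by nested subtrees. A short proof is given under the same hypotheses. It rests on one chain of three inequalities, obtained by replacing an arbitrary competing subtree with its union with the current one. Nothing about the structure of the optimal subtrees has to be proved beforehand. Arbitrary node degrees, ties, and branches of zero rate are all covered.**

## I. INTRODUCTION

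Consider a complete binary tree of depth two, and measure the size of a subtree by its number of leaves. Suppose that the root alone has distortion 12, and that splitting the root, its left child, and its right child saves 1, 9, and 2 units, respectively. The five pruned subtrees then have (size, distortion) pairs

$$(1,12),\quad (2,11),\quad (3,9),\quad (3,2),\quad (4,0).$$

Now repeatedly cut off the branch that saves the least distortion per added leaf. The right branch goes first, at 2 units per leaf. Everything below the root goes next, at 5 units per leaf. The points visited, $(4,0)$, $(3,2)$, and $(1,12)$, are exactly the vertices of the lower convex hull. The question is why this always happens, since a cut is never undone and is chosen without examining any competing tree.

The rule is due to Breiman, Friedman, Olshen, and Stone (BFOS), who justified it when size is the number of leaves [1, Ch. 10]. Their argument constructs a smallest optimal subtree for each Lagrange multiplier by recursion on the tree, shows that these subtrees are nested, and identifies them with the output of the rule. Ripley [2, Sec. 7.2] gives a shorter treatment of the same case, also built on bottom-up optimization at a fixed multiplier.

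Chou, Lookabaugh, and Gray [3] extended the result to monotonic affine functionals, with a geometric proof in four stages:

1. The subtrees on a face of the hull are closed under union and intersection.
2. The endpoints of the face are therefore attained by nested subtrees.
3. A single branch separating two nested subtrees on a face can be cut without leaving the face.
4. The rule finds a cut that stays on the face.

Each of these proofs first works out the structure of the optimal subtrees and then matches the algorithm to it. The present proof omits the first task. Write $J_\lambda$ for distortion plus $\lambda$ times rate. Suppose that the current tree $S$ minimizes $J_\lambda$, and let $\mu\ge\lambda$ be the ratio at which the next cut is made. Then every competitor $R$ satisfies

$$J_\mu(R)-J_\mu(S)\;\ge\;J_\mu(R\cup S)-J_\mu(S)\;\ge\;J_\lambda(R\cup S)-J_\lambda(S)\;\ge\;0. \tag{1}$$

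The first inequality holds because every branch of $S$ still pays for itself at price $\mu$. The second holds because $R\cup S$ has at least the rate of $S$, and the third is the hypothesis. Thus $S$ minimizes $J_\mu$, and since the cut leaves $J_\mu$ unchanged, so does the next tree. The chain (1) takes the place of stages 1–3.

The ingredients have precedents. The facts that $\mu\ge\lambda$ and that the cut preserves $J_\mu$ belong to the earlier proofs [1], [3]. Unions appear in [3], there of two trees already known to be optimal at the same slope. Comparison through a union at two parameter values is the device of Topkis [4] in parametric lattice optimization. It is related to the fact that a set minimizes a submodular function once it is no worse than its subsets and supersets [5, Theorem 7.2]. Carrying an optimum from one critical parameter to the next is familiar from parametric linear programming [6]. None of these results is assumed here. The contribution is the observation that one such comparison, made directly on the algorithm's current tree, suffices for the pruning theorem.

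Section II fixes the notation, and Section III states and proves the theorem. Section IV derives two other customary forms of it. The one lemma needed, which is the verification of (1), is in the Appendix.

## II. TREE FUNCTIONALS AND THE CONVEX HULL

The setting is that of [3]. Let $T$ be a finite tree with root $t_0$. An interior node may have any positive number of children. A *subtree* is a nonempty connected set of nodes in which each node keeps all of its children or none of them. The leaves of a subtree $S$ form the set $\tilde S$. For $s\in S$, the *branch* $S_s$ consists of $s$ and its descendants in $S$. We write $R\preceq S$, and call $R$ a *pruned subtree* of $S$, if $R$ is a subtree contained in $S$ with the same root. The union of two pruned subtrees of $T$ is again one.

For a real function $u$ on subtrees, put $\Delta u(S)=u(S)-u(\operatorname{root}(S))$, where a node is identified with the subtree consisting of that node alone. The functional $u$ is *affine* if

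$$u(S)=u(R)+\sum_{s\in\tilde R}\Delta u(S_s)\qquad\text{whenever }R\preceq S. \tag{2}$$

(It is equivalent to require (2) only for $R$ of height one. Unrolling that case writes $\Delta u(S)$ as a sum of one fixed term for each interior node of $S$, and grouping the terms gives (2).)

Throughout, $u_1$ and $u_2$ are affine and *monotonic*, in the sense that

$$\Delta u_1(S)\ge0\quad\text{and}\quad\Delta u_2(S)\le0\qquad\text{for every subtree }S.$$

By (2), $R\preceq S$ then implies $u_1(R)\le u_1(S)$ and $u_2(R)\ge u_2(S)$. One may think of $u_1$ as rate and $u_2$ as distortion.

Put $\mathbf u=(u_1,u_2)$, and let $K$ be the convex hull of $\{\mathbf u(R):R\preceq T\}$, with $u_1$ on the horizontal axis. The *lower boundary* of $K$ consists of the lowest point of $K$ on each vertical line that meets $K$. Its *vertices* are the extreme points of $K$ that lie on it.

The Lagrangian $J_\lambda=u_2+\lambda u_1$ is affine. We call $S\preceq T$ *$\lambda$-optimal* if it minimizes $J_\lambda$ over all pruned subtrees of $T$. Equivalently, $K$ lies on or above the line of slope $-\lambda$ through $\mathbf u(S)$.

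## III. THE ALGORITHM

Give each interior node $t$ of the current tree $S$ the *ratio*

$$-\Delta u_2(S_t)\,/\,\Delta u_1(S_t),$$

where $0/0=0$ and $x/0=\infty$ for $x>0$. The generalized BFOS algorithm of [3] starts from $S=T$. As long as some interior node has a finite ratio, it chooses a node of least ratio and *cuts* there, deleting all proper descendants of that node. Ties are broken arbitrarily, and ratios are recomputed after each cut. Since the tree shrinks, a run is a finite nested sequence

$$T=S^0\succeq S^1\succeq\cdots\succeq S^n.$$

*Theorem (Chou, Lookabaugh, and Gray):* Let $T$ be finite, and let $u_1$ and $u_2$ be affine, with $u_1$ nondecreasing and $u_2$ nonincreasing. For every run of the algorithm, the polygonal path through $\mathbf u(S^0),\dots,\mathbf u(S^n)$ is the lower boundary of $K$, traversed from right to left. Every vertex of that boundary is one of the points $\mathbf u(S^i)$. In particular, the vertices are attained by nested subtrees.

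*Proof:* We show by induction that each tree of the run is optimal for some nonnegative multiplier, and that consecutive trees are optimal for a common one. The tree $T$ is $0$-optimal because $u_2$ is nonincreasing.

Suppose that $S$ is $\lambda$-optimal, and that the next cut is made at $t$, has ratio $\mu<\infty$, and produces $S'$. By (2), $\mathbf u(S')=\mathbf u(S)-\Delta\mathbf u(S_t)$. If the ratio is $0/0$, the point does not move, and $S'$ is $\lambda$-optimal too. Otherwise $\Delta u_1(S_t)>0$, and for every real $\nu$,

$$J_\nu(S')-J_\nu(S)=(\mu-\nu)\,\Delta u_1(S_t). \tag{3}$$

Taking $\nu=\lambda$ gives $\mu\ge\lambda$. Because no ratio in $S$ is smaller than $\mu$, we have $\Delta J_\mu(S_s)\le0$ for all $s\in S$. (When $\Delta u_1(S_s)=0$, this just says $\Delta u_2(S_s)\le0$.) By the Lemma of the Appendix, $S$ is $\mu$-optimal. Taking $\nu=\mu$ in (3) shows that $S'$ is also $\mu$-optimal, which completes the induction.

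Each segment of the path thus lies in $K$ and on a line supporting $K$ from below, so it lies in the lower boundary. At termination, either $S^n=t_0$ or the root has infinite ratio, and in both cases $u_1(S^n)=u_1(t_0)$. The abscissa of the path therefore runs down from $u_1(T)$ to $u_1(t_0)$, which is the full width of $K$. Hence the path is the whole lower boundary. An extreme point of $K$ cannot be interior to a segment in $K$, so every vertex is some $\mathbf u(S^i)$. ∎

If $S^n\ne t_0$, then $K$ has a vertical left edge from $\mathbf u(S^n)$ up to $\mathbf u(t_0)$. A final cut at the root traverses it, so the nested sequence can always be continued along the boundary to $t_0$.

## IV. APPLICATIONS

The hypotheses of the theorem remain in force.

### A. The Operational Distortion-Rate Function

Every tree $S$ of a run has the least distortion among the pruned subtrees whose rate does not exceed its own. Indeed, $S$ is $\lambda$-optimal for some $\lambda\ge0$, so $u_1(R)\le u_1(S)$ implies

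$$u_2(R)\ge u_2(S)+\lambda\,[u_1(S)-u_1(R)]\ge u_2(S).$$

This is the form in which [3] applies the theorem to tree-structured vector quantization.

### B. Smallest Minimizing Subtrees

The structural facts on which the earlier proofs are built now follow as consequences. For the number of leaves, the next statement is the pruning theorem of [1].

*Corollary:* For $0\le\alpha<\infty$, let $S(\alpha)$ be the first tree of a run in which every interior node has ratio greater than $\alpha$. Then $S(\alpha)$ is $\alpha$-optimal and is contained in every $\alpha$-optimal tree. Consequently it does not depend on how ties are broken. Moreover, $S(\beta)\preceq S(\alpha)$ whenever $\alpha\le\beta$.

*Proof:* The last tree of the run meets the condition, so $S=S(\alpha)$ exists. By the induction in Section III, $S$ is $\lambda$-optimal, where $\lambda$ is zero or the ratio of an earlier cut. In either case $\lambda\le\alpha$. The condition on the ratios says that $\Delta J_\alpha(S_s)<0$ at each interior node $s$, so both parts of the Lemma apply with $\mu=\alpha$. Finally, a tree that meets the condition for $\beta$ meets it for $\alpha$, so $S(\beta)$ occurs no earlier in the run than $S(\alpha)$. ∎

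## V. CONCLUSIONS

For monotonic affine functionals on a finite tree, optimal pruning rests on one invariant: an optimal tree remains optimal as the multiplier rises, for as long as each of its branches pays for itself. The invariant is checked by taking one union. The shape of the hull, the nesting of its vertices, and the existence of smallest minimizing subtrees all follow from it. The algorithm is unchanged, and its implementation is discussed in [3].

## APPENDIX

The following lemma verifies (1). It uses only the identity (2) and the monotonicity of $u_1$.

*Lemma:* Let $S$ be $\lambda$-optimal and let $\mu\ge\lambda$. If $\Delta J_\mu(S_s)\le0$ for all $s\in S$, then $S$ is $\mu$-optimal. If in addition the inequality is strict at every interior node of $S$, then $S\preceq R$ for every $\mu$-optimal $R$.

*Proof:* Let $R\preceq T$ and $U=R\cup S$. The tree $U$ is obtained from $R$ by attaching the branch $S_s$ at each leaf $s$ of $R$ that lies in $S$. By (2),

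$$J_\mu(U)=J_\mu(R)+\sum_{s\in\tilde R\cap S}\Delta J_\mu(S_s)\le J_\mu(R). \tag{4}$$

Since $S$ is $\lambda$-optimal and $S\preceq U\preceq T$,

$$J_\mu(U)-J_\mu(S)=[J_\lambda(U)-J_\lambda(S)]+(\mu-\lambda)\,[u_1(U)-u_1(S)]\ge0.$$

Hence $J_\mu(S)\le J_\mu(U)\le J_\mu(R)$, which is the first assertion.

If $R$ is itself $\mu$-optimal, equality holds in (4). Under the strict hypothesis, every attached branch must then be a single node. Thus $U=R$, that is, $S\preceq R$. ∎
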